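\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\bE}{\mathbf E}
\newcommand{\bk}{\mathbf k}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\sL}{\mathsf L}
\newcommand{\sP}{\mathsf P}
\newcommand{\eps}{\varepsilon}

\title{Beta Certificates for Collective Tube MPC From a Single Finite-Memory Disturbance Record}
\author{Claude}
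\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The beta-binomial certificate of collective tube MPC needs independent calibration trajectories, and it reaches a deployment of $T$ updates through a union bound. A recorded disturbance sequence supplies overlapping trajectories instead. We prove that the same beta tail holds for $N$ overlapping trajectories, provided that it is applied to the escape rate of the tube and that $N$ is reduced additively to $N-12(s+1)\mu$. Here $s$ bounds the complexity of an arbitrary proper calibrator, and each trajectory is a function of $\mu+1$ consecutive i.i.d.\ innovations. The result requires confidence above one half, a certified level $\eps$ with $\mu\eps\le1/100$, and $N$ a multiple of $\mu$ when $\mu\ge1$. It gives probability at least $(1-\eps)^{T+\mu}$ of no tube escape in $T$ updates, simultaneously for all $T$. For long records and $T\gg\mu$, the failure bound is smaller by a factor of about $\mu+1$ than the one obtained from independent trajectories of the same record. We show that an additive reduction of order $s\mu$ is necessary, and we derive closed-loop safety and recursive-feasibility guarantees.
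\end{abstract}

\begin{IEEEkeywords}
Tube MPC, scenario optimization, conformal prediction, dependent data, escape rate, distribution-free control.
\end{IEEEkeywords}

\section{Introduction}

Tube model predictive control (MPC) plans a nominal motion and tightens the constraints by a set that should contain the prediction error \cite{Mayne2005}. Collective tube MPC (CT-MPC), introduced by Calafiore \cite{CT}, learns this set from complete error trajectories of length $H$. Its statistical basis is \cite[Thm.~6]{CT}: if $N$ trajectories are i.i.d.\ and the calibrator has a proper boundary of size at most $s$, then the probability that a new trajectory leaves the tube is stochastically dominated by ${\rm Beta}(s,N-s+1)$. This is the law found for convex scenario programs in \cite{CG2008}. A full proof for proper boundaries is in \cite{Exact}, and non-unique boundaries are treated in \cite{Foundations}.

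Independence is expensive when the data come from one experiment. Trajectories that start at consecutive times share $H-1$ disturbances, so even for white noise only one in $H$ can be kept. The deployed controller meets all the overlapping trajectories, and \cite[Cor.~12]{CT} adds up their risks. A record with $N$ starting times then yields a failure bound of order $THs/N$ for $T$ updates. We remove the factor $H$ for long deployments, while keeping the beta tail itself. To do so we calibrate on all the trajectories and certify the \emph{escape rate}, which is the rate at which the probability of staying in the tube decays with time.

Several lines of work are close to ours. For split conformal prediction with dependent data, \cite{Oliveira,Zheng} bound the loss of coverage through mixing coefficients, \cite{Barber} obtains a loss in marginal coverage that is linear in the dependence range, and \cite{Ramos} bounds the deviation of the conditional coverage from the beta law. These results concern a scalar threshold. Dependent data are also treated by uniform convergence in \cite{Lauer}, by sample compression in \cite{Dagan}, and, with an additive dependence on the mixing time, in \cite{Maurer}. Those bounds concern the risk of one observation and do not have beta form. For a \emph{fixed} set, the geometric decay of the survival probability is classical: see \cite{OBrien} for stationary extremes, \cite{Haiman} for one-dependent sequences, and \cite{KL} for the transfer-operator method, which we borrow. We also borrow from \cite{CG2008,CG2018} the partition of the sample space according to the boundary. We know of no earlier finite-sample beta bound for general boundary schemes with only an additive loss from dependence.

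The paper makes three contributions.
\begin{enumerate}
\item For records of memory $\mu$ and every proper calibrator, the escape rate obeys the beta certificate with sample size $N-12(s+1)\mu$, at confidence above one half and levels $\eps$ with $\mu\eps\le1/100$ (Theorem~\ref{thm:main}). Neither convexity nor monotonicity of the calibrator is used.
\item One calibration event then certifies all deployment lengths. This gives a guarantee for CT-MPC without the conditional per-update hypothesis of \cite[Cor.~12]{CT}, and one for a controller whose tube need not be shift-compatible (Section~\ref{sec:control}).
\item The order $s\mu$ of the loss is optimal: it cannot be replaced by $c_0s\mu$ with $c_0<1/2$ (Proposition~\ref{prop:lower}).
\end{enumerate}

Overlapping trajectories are not exchangeable, so the moment argument of \cite{CT} is unavailable. We show instead that, as a function of the record length, the probability of a bad tube is an exponential times a polynomial of degree less than $s$, up to a small remainder. A positivity argument then bounds each coefficient of this polynomial by essentially its value for independent data.

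Section~\ref{sec:setup} describes the model. Section~\ref{sec:cert} states the certificate and Section~\ref{sec:proof} proves it. Section~\ref{sec:control} treats the closed loop, and Section~\ref{sec:compare} contains the comparison with \cite{CT} and the lower bound. The Appendix covers Markov disturbances.

\section{Problem Setup}\label{sec:setup}
\subsection{System and sampling model}
Consider $x_{k+1}=Ax_k+Bu_k+w_k$ with constraints $x_k\in\cX$ and $u_k\in\cU$. Fix an ancillary gain $K$ and put $A_K=A+BK$. The prediction error started from zero at time $k$ is
\[
 \bE^k=(E^k_1,\dots,E^k_H),\qquad E^k_t=\sum_{j=0}^{t-1}A_K^{t-1-j}w_{k+j}.
\]
We call $\bE^k$ a \emph{window}, and $S_N=(\bE^1,\dots,\bE^N)$ a \emph{record} of length $N$.

\begin{assumption}[Finite memory]\label{ass:memory}
For a known integer $\mu\ge0$, we have $\bE^k=f(\omega_k,\dots,\omega_{k+\mu})$, where $f$ is measurable and the innovations $\omega_k$ are i.i.d.\ in a standard Borel space. The calibrator is chosen independently of the innovations.
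\end{assumption}

Neither $f$ nor the law of the innovations need be known, and the innovations need not be observed. White noise has $\mu=H-1$. If $w_k$ is a fixed function of $d+1$ consecutive innovations, then $\mu=H-1+d$. The sampling model of \cite{CT} is the case $\mu=0$. The statistical results below use only Assumption~\ref{ass:memory}, so the windows may take values in any standard Borel space.

\subsection{Proper calibrators}
A calibrator assigns to each finite indexed family $D$ of windows a tube $\cE(D)$ and a subfamily $\cB(D)\subseteq D$, called its boundary. Both assignments are measurable and do not depend on the order of $D$.

\begin{definition}[Proper calibrator \cite{CT,Exact}]\label{def:proper}
A calibrator is proper with complexity at most $s\ge1$ if, for all $I\subseteq D$:
\begin{enumerate}
\item every window of $D\setminus I$ lies in $\cE(I)$ if and only if $\cB(D)\subseteq I$;
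\item if $\cB(D)\subseteq I$, then $\cB(I)=\cB(D)$ and $\cE(I)=\cE(D)$;
\item $|\cB(D)|\le s$.
\end{enumerate}
We need these properties only almost surely, for finite subfamilies $D$ of $(\bE^k)_{k\ge1}$.
\end{definition}

The equality of tubes in 2) follows from the other conditions when they hold on all samples \cite[Sec.~2.4]{Foundations}. Thresholding a trajectory score at its $s$-th largest value is proper with complexity $s$; the tube is taken to be empty when there are fewer than $s$ windows. An intersection of such tubes is proper, with complexity at most the sum of the complexities. Nondegenerate convex designs with $s$ parameters are also proper \cite{Exact}.

Overlap can produce tied scores. We break ties by an independent uniform label attached to each window and included in $\omega_k$. The controller may ignore the labels, since that only enlarges the tube.

Call $C$ \emph{irreducible} if $\cB(C)=C$. Properties 1) and 2) give, for $C\subseteq D$,
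\begin{equation}\label{eq:partition}
 \cB(D)=C\iff C\text{ is irreducible and every window of }D\setminus C\text{ lies in }\cE(C).
\end{equation}

\section{Escape-Rate Certificate}\label{sec:cert}
\subsection{Escape rate of a tube}
For a fixed tube $\cE$, let $p_\cE(T)=\Pp\{\bE^1,\dots,\bE^T\in\cE\}$, with $p_\cE(0)=1$, and define
\[
 \Lambda(\cE)=1-\lim_{T\to\infty}p_\cE(T)^{1/T}.
\]
For $\mu=0$ this is the violation risk $1-p_\cE(1)$.

\begin{lemma}[Survival bound]\label{lem:survival}
Under Assumption~\ref{ass:memory} the limit exists, and $p_\cE(T)\ge(1-\Lambda(\cE))^{T+\mu}$ for every $T\ge1$.
\end{lemma}
\begin{proof}
Stretches of $T$ windows separated by $\mu$ windows are independent, so $p_\cE(L)\le p_\cE(T)^{\lfloor L/(T+\mu)\rfloor}$. Hence $\limsup_Lp_\cE(L)^{1/L}\le p_\cE(T)^{1/(T+\mu)}$ for each $T$. Taking the lower limit in $T$ shows that the limit exists, and the inequality follows.
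\end{proof}

\subsection{Finite-sample certificate}
Let
\[
 B_{N,s}(\eps)=\sum_{i=0}^{s-1}\binom Ni\eps^i(1-\eps)^{N-i}.
\]
For $N\ge s$, let $\eps_{N,s}(\beta)$ be the root of $B_{N,s}(\eps)=\beta$ in $(0,1)$. Write $\Lambda_N=\Lambda(\cE(S_N))$.

\begin{theorem}[Beta certificate for overlapping windows]\label{thm:main}
Let Assumption~\ref{ass:memory} hold, and let the calibrator be proper with complexity at most $s$. If $\mu\ge1$, let $N$ be a multiple of $\mu$. Suppose that
\[
 N_*:=N-12(s+1)\mu\ge s,\qquad 0<\beta<\tfrac12,
\]
and that $\eps:=\eps_{N_*,s}(\beta)$ satisfies $\mu\eps\le1/100$. Then
\begin{equation}\label{eq:main}
 \Pp\{\Lambda_N>\eps\}\le B_{N_*,s}(\eps)=\beta.
\end{equation}
Consequently, with probability at least $1-\beta$ over the record,
\begin{equation}\label{eq:allT}
 p_{\cE(S_N)}(T)\ge(1-\eps)^{T+\mu}\qquad\text{for all }T\ge1.
\end{equation}
\end{theorem}

For $\mu=0$, \eqref{eq:main} is the known certificate of \cite[Thm.~6]{CT} and \cite[Cor.~4.6]{Exact}. For $\mu\ge1$, divisibility is arranged by dropping fewer than $\mu$ windows.

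\begin{remark}[Why the escape rate]
The one-window risk does not satisfy \eqref{eq:main}. Take a scalar system with $A_K=0$ and i.i.d.\ disturbances uniform on $(0,1)$, so that $\bE^k=(w_k,\dots,w_{k+\mu})$ and $H=\mu+1$. Let the tube be $[0,\theta]^H$, where $\theta$ is the largest recorded disturbance. Then $s=1$ and $p_\cE(T)=\theta^{T+\mu}$. The one-window risk exceeds $\eps$ with probability $(1-\eps)^{(N+\mu)/H}$, whereas $\Lambda_N=1-\theta$ does so with probability $(1-\eps)^{N+\mu}$. The example also attains equality in Lemma~\ref{lem:survival}.
\end{remark}

\section{Proof of the Certificate}\label{sec:proof}
Until Section~\ref{sec:blocks} we take $\mu=1$ and denote the record length by $n$ and the innovation law by $\pi$. Fix any $0<\eps\le1/100$ and put
\[
 q=1-\eps,\qquad \kappa=\frac\eps q,\qquad r=\sqrt{2\eps}<\frac17,\qquad R=\frac1{4\sqrt\eps}\ge\frac52.
\]
For a tube $\cE$ write $p=p_\cE$ and $\lambda=1-\Lambda(\cE)$. Call the tube \emph{good} if $\lambda\ge q$ and \emph{bad} otherwise. Let $F_n$ be the probability that $\cE(S_n)$ is good. Our aim is to bound $G_n=1-F_n$.

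\subsection{Transfer operator of a fixed tube}
Let $\sL$ be the integral operator on $L^2(\pi)$ with kernel $\one\{f(\omega,\omega')\in\cE\}$. Then $p(t)=\langle1,\sL^t1\rangle$.

\begin{lemma}\label{lem:operator}
(i) If $p(1)\ge q^2$, and in particular if the tube is good, there is a bounded operator $\sP$ with $\|\sL^t-\lambda^t\sP\|\le2(2r)^t$ for all $t\ge0$.

(ii) If the tube is bad, then $p(t)\le5q^t$ for all $t\ge0$, and $\sum_tq^{-t}p(t)<\infty$.
\end{lemma}
\begin{proof}
(i) Good tubes have $p(1)\ge q^2$ by Lemma~\ref{lem:survival}. Let $\Pi$ be the orthogonal projection onto the constants. The kernel of $\Pi-\sL$ takes values in $\{0,1\}$, so the Hilbert--Schmidt bound gives $\|\Pi-\sL\|^2\le1-p(1)\le r^2$. On the circle $|z|=2r$ we have $\|(z-\Pi)^{-1}\|\le1/(2r)$. By a Neumann series, each operator $\Pi+\tau(\sL-\Pi)$, $0\le\tau\le1$, has resolvent norm at most $1/r$ there.

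The spectral projection for the exterior of this circle is therefore continuous in $\tau$. Its rank is constant, and equals one at $\tau=0$. Call it $\sP$ at $\tau=1$. Then $\sL\sP=\lambda'\sP$ for some $|\lambda'|>2r$, and
\[
 \|\sL^t-\lambda'^{\,t}\sP\|=\Big\|\frac1{2\pi\mathrm i}\oint_{|z|=2r}z^t(z-\sL)^{-1}dz\Big\|\le2(2r)^t.
\]
Since $p(1)\ge1-r^2>4r$, the case $t=1$ shows that $\langle1,\sP1\rangle\ne0$. Thus $p(t+1)/p(t)\to\lambda'$, and so $\lambda'=\lambda$.

(ii) If $p(1)\ge q^2$, part (i) at $t=0$ gives $\|\sP\|\le3$, so $p(t)\le3\lambda^t+2(2r)^t\le5q^t$. Otherwise, independence of alternate windows gives $p(t)\le p(1)^{\lceil t/2\rceil}\le q^t$. The series converges by the root test, since $\lambda<q$.
\end{proof}

\subsection{Runs and gaps}
A possible boundary in $\{1,\dots,n\}$ splits into maximal runs of consecutive indices. Their lengths form a \emph{pattern} $\bk=(k_1,\dots,k_c)$, with $c\ge0$, $k_i\ge1$ and $k:=\sum_ik_i\le s$. The other indices form $c+1$ gaps of total length $n-k$, and only the first and last gaps may be empty.

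Different runs use disjoint innovations. They are therefore distributed as $c$ independent records of lengths $k_1,\dots,k_c$, whatever the gap lengths. On the probability space of these $k+c$ innovations, let $\cI_\bk$ be the event that the $k$ windows form an irreducible family. Let $\cG_\bk\subseteq\cI_\bk$ be the event that, in addition, their tube is good.

Condition on the innovations of the runs. The tube of the runs is then fixed and the gaps are independent. Let $h_i(g)$ be the conditional probability that all windows of gap $i$ lie in this tube when the gap has length $g$. Set $h_i(0)=0$ for interior gaps and $h_i(0)=1$ for end gaps. Separating the first and last window of a gap gives
\begin{equation}\label{eq:gap}
 h_i(g)=\langle\varphi_i,\sL^{g-2}\varphi_i'\rangle\quad(g\ge2),\qquad 0\le\varphi_i,\varphi_i'\le1,
\end{equation}
with functions $\varphi_i,\varphi_i'$ that do not depend on $g$. Summing \eqref{eq:partition} over the possible boundaries, we obtain
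\begin{align}
 F_n&=\sum_\bk\Ee\big[\one_{\cG_\bk}\,(h_0*\dots*h_c)(n-k)\big],\label{eq:F}\\
 G_n&=\sum_\bk\Ee\big[\one_{\cI_\bk\setminus\cG_\bk}\,(h_0*\dots*h_c)(n-k)\big].\label{eq:G}
\end{align}
Here $*$ is convolution of sequences that vanish at negative arguments.

\begin{lemma}\label{lem:runs}
(i) $q^{-n}G_n=o(n^s)$ as $n\to\infty$. (ii) $\Pp(\cG_\bk)\le\kappa^c\,\mathrm e^{k+c}$ for every pattern.
\end{lemma}
\begin{proof}
(i) By \eqref{eq:gap}, $h_i(g)\le p(g-2)$ for $g\ge2$. For a bad tube, Lemma~\ref{lem:operator}(ii) shows that the sequences $q^{-g}h_i(g)$ are summable and bounded by $5q^{-2}$. Their convolution at $n-k$ thus tends to zero and is at most $(5q^{-2})^{c+1}(n+1)^c$. Since $c\le s$ and there are finitely many patterns, dominated convergence in \eqref{eq:G} gives the claim.

(ii) Let $J=\lceil1/\kappa\rceil$. For each $i\le c$ take $J$ records of length $k_i$, all mutually independent. Their union is distributed as a subfamily of one long record, so \eqref{eq:partition} applies to it. There are $J^c$ ways to select one record for each $i$, and the events that the selected windows form the boundary of the union are disjoint. If a selection satisfies $\cG_\bk$, each unselected record of length $k_i$ lies in its tube with probability at least $q^{k_i+1}$, by Lemma~\ref{lem:survival}. Hence
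\[
 J^c\,\Pp(\cG_\bk)\,q^{(J-1)(k+c)}\le1.
\]
Finally, $J\ge1/\kappa$ and $q^{-(J-1)}\le(1+\kappa)^{1/\kappa}\le\mathrm e$.
\end{proof}

\subsection{A positive representation}
Let $b_j(t)$ be the coefficient of $z^t$ in $(1-z)^{-j}$, with $b_j(t)=0$ for $t<0$. Thus $b_0$ is the unit impulse, $b_1$ is the unit step, and $b_j*b_{j'}=b_{j+j'}$. We write $|\nu|$ for the mass of a measure $\nu$.

\begin{lemma}\label{lem:positive}
There are nonnegative measures $\nu_{j,\sigma}$ on $[q,1]$, indexed by integers $0\le j\le s+1$ and $\sigma\ge0$, such that for all $n\ge0$
\begin{equation}\label{eq:rep}
 F_n=\sum_{j,\sigma}b_j(n-\sigma)\int\lambda^{n-\sigma}\,\nu_{j,\sigma}(d\lambda),
\end{equation}
and
\begin{equation}\label{eq:Z}
 Z:=\sum_{j,\sigma}\kappa^{-(j-1)_+}R^\sigma|\nu_{j,\sigma}|\le11R^3(75R^4)^s.
\end{equation}
\end{lemma}
\begin{proof}
Work on $\cG_\bk$, fix a gap, and put $\tilde h(g)=\lambda^{-g}h(g)$. Let $\rho=2r/q$. Then $\rho\le\frac{20}7\sqrt\eps$, so $\rho\le2/7$ and $\rho R\le5/7$. By \eqref{eq:gap} and Lemma~\ref{lem:operator}(i), $\tilde h$ converges and
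\[
 |\tilde h(g)-\tilde h(\infty)|\le2q^{-2}\rho^{g-2}\qquad(g\ge2).
\]
Let $\underline h(g)=\inf_{g'\ge g}\tilde h(g')$ for $g\ge0$, let $\underline h(-1)=0$, and define
\[
 d^0(g)=\tilde h(g)-\underline h(g),\qquad d^1(g)=\underline h(g)-\underline h(g-1).
\]
Both sequences are nonnegative, and $\tilde h=d^0*b_0+d^1*b_1$. Their sum is $\tilde h(g)-\underline h(g-1)$. It is at most $q^{-2}$ for $g\le2$, and at most $2q^{-2}(1+\rho)\rho^{g-3}$ for $g\ge3$. Therefore
\begin{equation}\label{eq:d}
 \sum_{g\ge0}R^g\big(d^0(g)+d^1(g)\big)\le\frac{R^3}{q^2}\Big(\frac1R+\frac1{R^2}+\frac1{R^3}+\frac{2(1+\rho)}{1-\rho R}\Big)\le10R^3.
\end{equation}

Decomposing every gap in this way gives
\[
 (h_0*\dots*h_c)(n-k)=\sum_{\iota\in\{0,1\}^{c+1}}\ \sum_{g_0,\dots,g_c\ge0}b_j(n-\sigma)\,\lambda^{n-\sigma}\,\Big[\lambda^{\sigma-k}\prod_{i=0}^cd_i^{\iota_i}(g_i)\Big],
\]
where $j=\sum_i\iota_i$ and $\sigma=k+\sum_ig_i$. For each term, take the law of $\lambda$ weighted by $\one_{\cG_\bk}$ times the bracket. Let $\nu_{j,\sigma}$ be the sum of these measures over all patterns and all terms with the given $j$ and $\sigma$. Then \eqref{eq:F} becomes \eqref{eq:rep}.

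In each term, $(j-1)_+\le c$ and $\lambda^{\sigma-k}\le1$. For $k\ge1$ there are $\binom{k-1}{c-1}$ patterns with $c$ runs. Lemma~\ref{lem:runs}(ii) and \eqref{eq:d} now give
\[
 Z\le\sum_\bk\mathrm e^{k+c}R^k(10R^3)^{c+1}\le10R^3\sum_{k=0}^s\big(\mathrm eR(1+10\mathrm eR^3)\big)^k\le11R^3(75R^4)^s.\qedhere
\]
\end{proof}

\subsection{Polynomial form of the failure probability}
For $j\ge1$, let $\bar b_j(t)=\binom{t+j-1}{j-1}$, regarded as a polynomial in $t$. It agrees with $b_j(t)$ for $t\ge0$. Put $\bar b_0=0$ and $y=\lambda/q\in[1,1+\kappa]$, and define
\[
 U(n)=\sum_{j,\sigma}q^{-\sigma}\int y^{n-\sigma}\,\bar b_j(n-\sigma)\,\nu_{j,\sigma}(d\lambda),\qquad Q(n)=q^{-n}-U(n).
\]
The series converges absolutely by \eqref{eq:Z}, because $qR>1$. We use two elementary bounds:
\begin{equation}\label{eq:elem}
 \kappa^l\Big|\binom xl\Big|\le(1-\kappa)^{-|x|}\quad(x\in\mathbb Z,\ l\ge0),\qquad \frac1{q(1-\kappa)}=\frac1{1-2\eps}\le R.
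\end{equation}
The first follows by summing its left side over $l$.

\begin{lemma}\label{lem:poly}
On the integers $n\ge0$, $Q$ is a polynomial of degree at most $s-1$, and
\begin{equation}\label{eq:rem}
 |G_n-q^nQ(n)|\le(1-\kappa)^{-s}ZR^{-n}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:rep},
\[
 G_n-q^nQ(n)=\sum_{j,\sigma}(\bar b_j-b_j)(n-\sigma)\int\lambda^{n-\sigma}\,\nu_{j,\sigma}(d\lambda).
\]
Only terms with $\tau:=\sigma-n\ge0$ contribute. By \eqref{eq:elem}, each has absolute value at most
\[
 \kappa^{-(j-1)_+}(1-\kappa)^{-s-\tau}q^{-\tau}|\nu_{j,\sigma}|\le(1-\kappa)^{-s}\kappa^{-(j-1)_+}R^{\sigma-n}|\nu_{j,\sigma}|.
\]
This proves \eqref{eq:rem}. Together with Lemma~\ref{lem:runs}(i), it gives $Q(n)=o(n^s)$.

For smooth $\psi$ define
\[
 \Phi(\psi)=\psi(1/q)-\sum_{j\ge1,\,\sigma}\frac{q^{-\sigma}}{(j-1)!}\int\frac{d^{j-1}}{dy^{j-1}}\big[y^{j-1-\sigma}\psi(y)\big]\Big|_{y=\lambda/q}\,\nu_{j,\sigma}(d\lambda).
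\]
The derivatives of $y^{j-1-\sigma}$ that occur are bounded on $[1,1/q]$ by a polynomial in $\sigma$. By \eqref{eq:Z}, $\Phi$ is thus a distribution of order at most $s$ supported in $[1,1/q]$. Its moments are $\Phi(y^n)=Q(n)$.

The Cauchy transform $\hat\Phi(z)=\Phi\big(y\mapsto(z-y)^{-1}\big)$ is analytic off $[1,1/q]$, and equals $\sum_{n\ge0}Q(n)z^{-n-1}$ for $|z|>1/q$. Since $Q(n)=o(n^s)$, this series converges for $|z|>1$. Hence $\hat\Phi$ continues analytically across $(1,1/q]$, and
\[
 \frac1{2\pi\mathrm i}\big[\hat\Phi(t-\mathrm i\delta)-\hat\Phi(t+\mathrm i\delta)\big]\longrightarrow0\qquad(\delta\downarrow0)
\]
locally uniformly for $t>1$. The left side is the convolution of $\Phi$ with the Poisson kernel, which tends to $\Phi$ as a distribution. So $\Phi$ vanishes on $(1,\infty)$, and its support is contained in $\{1\}$.

A distribution supported at a point is a finite combination of derivatives of the Dirac mass there \cite[Thm.~2.3.4]{Hormander}. Hence $Q(n)=\Phi(y^n)$ is a polynomial in $n$. Its degree is less than $s$ because $Q(n)=o(n^s)$.
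\end{proof}

\subsection{Bounding the coefficients}
\begin{proposition}[Memory one]\label{prop:one}
Let $\mu=1$, $0<\eps\le1/100$ and $M=n-11s-13\ge s$. If $B_{M,s}(\eps)<1/2$, then $G_n\le B_{M,s}(\eps)$.
\end{proposition}
\begin{proof}
Put $m=11s+12$ and $\eta=3^sZR^{-m}$. We have $\eps=1/(16R^2)$, $s\le2^s$ and $R^7\ge610$. By \eqref{eq:Z},
\begin{equation}\label{eq:eta}
 2\eta s/\eps\le352\,s\,225^sR^{-7s-7}\le1.
\end{equation}

Let $\Delta$ denote the forward difference. For any sequence $P$, we have $\Delta(y^tP(t))=y^t(y\Delta+y-1)P(t)$. Thus, for $j\ge1$,
\[
 \Delta^i\big[y^t\bar b_j(t)\big]=y^t\sum_{l=0}^{\min(i,j-1)}\binom il\,y^l(y-1)^{i-l}\binom{t+j-1}{j-1-l}.
\]
This is nonnegative for $t\ge0$. For $t=-\tau<0$ and $i<s$, \eqref{eq:elem} and $1\le y\le1+\kappa$ bound its absolute value by
\[
 \kappa^{i-j+1}(2+\kappa)^i(1-\kappa)^{-s-\tau}\le3^s\kappa^{i-j+1}(1-\kappa)^{-\tau}.
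\]
Apply this to the terms of $U$ with $t=m-\sigma$. Those with $\sigma\le m$ contribute nonnegatively. For the others, $q^{-\sigma}(1-\kappa)^{-(\sigma-m)}\le q^{-m}R^{\sigma-m}$. Hence $\Delta^iU(m)\ge-\eta\,\kappa^iq^{-m}$. Since $\Delta^iq^{-n}=\kappa^iq^{-n}$, we get
\[
 \Delta^iQ(m)\le(1+\eta)\,\kappa^iq^{-m},\qquad 0\le i<s.
\]
By Lemma~\ref{lem:poly}, Newton's expansion of $Q$ has only $s$ terms, so
\[
 q^nQ(n)=q^n\sum_{i=0}^{s-1}\binom{n-m}i\Delta^iQ(m)\le(1+\eta)B_{n-m,s}(\eps).
\]
The remainder in \eqref{eq:rem} is at most $\eta R^{-(n-m)}\le\eta q^{n-m}\le\eta B_{n-m,s}(\eps)$. As $n-m=M+1$, \eqref{eq:eta} gives
\begin{equation}\label{eq:almost}
 G_n\le(1+\eps/s)\,B_{M+1,s}(\eps).
\end{equation}

Let $X$ be binomial with parameters $M$ and $\eps$. The median bound of \cite{Kaas} gives $\Pp\{X\le\lceil M\eps\rceil\}\ge1/2$. So $B_{M,s}(\eps)<1/2$ forces $s-1<M\eps$. The probabilities $\Pp\{X=i\}$ therefore increase for $i\le s-1$, and $\Pp\{X=s-1\}\ge B_{M,s}(\eps)/s$. It follows that
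\[
 B_{M+1,s}(\eps)=B_{M,s}(\eps)-\eps\,\Pp\{X=s-1\}\le(1-\eps/s)B_{M,s}(\eps).
\]
Combining this with \eqref{eq:almost} finishes the proof.
\end{proof}

\subsection{General memory}\label{sec:blocks}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $\mu=0$ of \eqref{eq:main} is \cite[Cor.~4.6]{Exact}, so let $\mu\ge1$. Group the windows into $n=N/\mu$ blocks of $\mu$ consecutive windows, and group the innovations likewise. No window is dropped. Each block is a function of two consecutive groups of innovations, so the blocks have memory one.

Calibrate a family of blocks by passing all its windows to the calibrator. Accept a block if all its windows lie in the tube, and put it in the boundary if it contains a boundary window. A subfamily of blocks contains all boundary blocks exactly when it contains all boundary windows. This block calibrator is therefore proper with complexity at most $s$. Its escape rate is $1-(1-\Lambda_N)^\mu$.

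Put $\eps'=1-(1-\eps)^\mu\le1/100$ and $M=n-11s-13$. Then $\mu(M+1-s)=N_*$, so $M\ge s$. Let $\tau_1,\dots,\tau_s$ be independent geometric variables on $\{1,2,\dots\}$ with parameter $\eps$. The variables $\lceil\tau_i/\mu\rceil$ are geometric with parameter $\eps'$, and $\tau_i>\mu(\lceil\tau_i/\mu\rceil-1)$. Hence
\begin{equation}\label{eq:convert}
 B_{M,s}(\eps')=\Pp\Big\{\sum_i\lceil\tau_i/\mu\rceil\ge M+1\Big\}\le\Pp\Big\{\sum_i\tau_i>N_*\Big\}=B_{N_*,s}(\eps)=\beta<\tfrac12.
\end{equation}
Proposition~\ref{prop:one}, applied to the blocks at level $\eps'$, gives \eqref{eq:main}. Lemma~\ref{lem:survival} then gives \eqref{eq:allT}.
\end{proof}

\section{Safety and Recursive Feasibility}\label{sec:control}
In this section the hypotheses of Theorem~\ref{thm:main} hold. The deployment windows, numbered again from $1$, follow the same process law as the record and are independent of it. This is so, for example, when the process simply continues and $\mu$ windows are skipped. Let $\cS_0=\{0\}$, and let $\cS_1,\dots,\cS_H$ contain the projections of $\cE(S_N)$ on the prediction steps. We write $\oplus$ and $\ominus$ for the Minkowski sum and the Pontryagin difference.

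\subsection{Deployment of CT-MPC}
We use the deterministic part of \cite[Thms.~10 and~11]{CT}. It assumes shift compatibility, that is, $A_K^j\cS_1\oplus\cS_j\subseteq\cS_{j+1}$ for $j<H$, and the terminal inclusions of \cite[Assumption~9]{CT}. It states that if CT-MPC is feasible at time $k$ and $\bE^k$ lies in the tube, then the predicted states and inputs satisfy their constraints and CT-MPC is feasible at time $k+1$.

\begin{corollary}[All deployment lengths]\label{cor:ct}
Suppose that these deterministic conditions hold and that CT-MPC is initially feasible. With confidence at least $1-\beta$, for every $T\ge1$,
\[
 \Pp\{\text{a feasibility or horizon-safety failure occurs in $T$ updates}\mid S_N\}\le1-(1-\eps)^{T+\mu}\le(T+\mu)\eps.
\]
\end{corollary}
\begin{proof}
By induction on $k$, no failure occurs if $\bE^1,\dots,\bE^T$ lie in the tube. Apply \eqref{eq:allT}.
\end{proof}

We do not assume a bound on the risk of each update conditional on the past. Such a bound is a hypothesis of \cite[Cor.~12]{CT}, and for colored noise it does not follow from the marginal certificate.

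\subsection{Tubes that are not shift-compatible}
The event in \eqref{eq:allT} covers every starting time, so the controller may decide from the data when to reset its nominal state. We apply this to a conditional initialization of the kind used in \cite{Hewing}.

Extend the cross-sections by $\cS_{jH+t}=A_K^t\cS_{jH}\oplus\cS_t$ for $j\ge1$ and $1\le t\le H$. Suppose that a set $\cX_f$ and a gain $K_f$ satisfy
\begin{equation}\label{eq:terminal}
 (A+BK_f)\cX_f\subseteq\cX_f,\qquad\cX_f\subseteq\cX\ominus\cS_a,\qquad K_f\cX_f\subseteq\cU\ominus K\cS_a\qquad(a\ge H).
\end{equation}
Let $\mathcal P(z,a)$ be an MPC problem with constraints $z_0=z$, $z_H\in\cX_f$, and
\[
 z_{t+1}=Az_t+Bv_t,\qquad z_t\in\cX\ominus\cS_{a+t},\qquad v_t\in\cU\ominus K\cS_{a+t}\qquad(0\le t<H).
\]
The controller starts with $\mathcal P(x_1,0)$. At time $k$ it takes a feasible solution and applies $u_k=v_0+K(x_k-z_0)$. It then passes to $\mathcal P(z_1,a+1)$, or it resets to $\mathcal P(x_{k+1},0)$. Any reset rule is allowed, provided that it resets only to feasible problems.

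\begin{corollary}[Arbitrary resets]
Suppose that \eqref{eq:terminal} holds and that $\mathcal P(x_1,0)$ is feasible. Then the controller remains feasible for every disturbance sequence. With confidence at least $1-\beta$, for every $T\ge1$,
\[
 \Pp\{x_k\in\cX,\ u_k\in\cU\text{ for all }k\le T+1\mid S_N\}\ge(1-\eps)^{T+\mu}.
\]
\end{corollary}
\begin{proof}
By \eqref{eq:terminal}, shifting a solution of $\mathcal P(z,a)$ and appending the input $K_fz_H$ gives a solution of $\mathcal P(z_1,a+1)$. This proves feasibility.

Suppose that $\bE^1,\dots,\bE^T$ lie in the tube, and let $e_k$ be the difference between the true and nominal states at time $k\le T+1$. If the current index is $a=0$, then $e_k=0$. If $a=jH+t$ with $j\ge0$ and $1\le t\le H$, then $e_k=A_K^te_{k-t}+E^{k-t}_t$, and the index at time $k-t$ was $jH$. Induction gives $e_k\in\cS_a$. The tightened constraints at $t=0$ now imply $x_k\in\cX$ and $u_k\in\cU$. Apply \eqref{eq:allT}.
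\end{proof}

\section{Overlapping Versus Independent Calibration}\label{sec:compare}
\subsection{Gain from a given record}
Keeping one window in $\mu+1$ gives $N_0=\lceil N/(\mu+1)\rceil$ independent windows, for which the deployment bound of \cite{CT} is $T\eps_{N_0,s}(\beta)$. For fixed $s$ and $\beta$, the product $N\eps_{N,s}(\beta)$ tends to the upper $\beta$-quantile of the ${\rm Gamma}(s,1)$ law. Therefore
\[
 \lim_{N\to\infty}\frac{T\,\eps_{N_0,s}(\beta)}{(T+\mu)\,\eps_{N_*,s}(\beta)}=\frac{T(\mu+1)}{T+\mu}.
\]
This ratio equals $1$ at $T=1$ and increases to $\mu+1$.

For example, take $37\,500$ white-noise disturbances, $H=15$, $s=1$, $\beta=0.05$ and $T=500$. The $2500$ disjoint windows give the failure bound $500(1-0.05^{1/2500})\approx0.60$, and larger $s$ only increases it. Theorem~\ref{thm:main} applies with $N=37\,478$ and $N_*=37\,142$, and gives $1-0.05^{514/37142}\approx0.041$. The two tubes differ, since the second is fitted to more windows. The comparison concerns the risk that the same data can certify.

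\subsection{An additive loss of order $s\mu$ is necessary}
\begin{proposition}[Lower bound on the loss]\label{prop:lower}
Let $\mu\ge1$, $0<\beta<1$ and $0\le c_0<1/2$. There are a process satisfying Assumption~\ref{ass:memory} and a scalar score with the following property. For every sufficiently small $\alpha>0$, thresholding at the $s$-th largest score, with $s=\lfloor\alpha N\rfloor$, gives
\[
 \Pp\big\{\Lambda_N>\eps_{N-\lceil c_0s\mu\rceil,\,s}(\beta)\big\}\longrightarrow1\qquad(N\to\infty).
\]
\end{proposition}
\begin{proof}
Let $H=\mu+1$ and $\bE^k=(w_k,\dots,w_{k+\mu})$, with $w_k$ i.i.d.\ uniform on $(0,1)$. Use the score $S(\mathbf e)=e_1\one\{e_1=\max_te_t\}$. For $0<\theta<1$ we have $\Pp\{S>\theta\}=(1-\theta^H)/H$. If $\alpha<1/H$, the ergodic theorem shows that the calibrated threshold tends almost surely to $(1-\alpha H)^{1/H}$.

We claim that the tube $\{S\le\theta\}$ has escape rate at least $1-\theta$. Suppose that $T$ consecutive windows lie in it and that $t\le T$ is the first index with $w_t>\theta$. Then one of the next $\mu$ disturbances exceeds $w_t$. The argument repeats as long as the index is at most $T$. It produces an increasing chain starting at $t$ with $l=\lceil(T-t+1)/\mu\rceil$ steps, each of length at most $\mu$. Such a chain exists with probability at most $\mu^l/l!$, independently of $w_1,\dots,w_{t-1}$. Hence
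\[
 p(T)\le\theta^T\Big(1+\sum_{j\ge1}\theta^{-j}\frac{\mu^{\lceil j/\mu\rceil}}{\lceil j/\mu\rceil!}\Big).
\]
The series converges, which proves the claim. Thus, almost surely,
\[
 \liminf_N\Lambda_N\ge1-(1-\alpha H)^{1/H}\ge\alpha+\tfrac12\mu\alpha^2.
\]
By the law of large numbers for the binomial distribution, $\eps_{N-\lceil c_0s\mu\rceil,s}(\beta)$ tends to $\alpha/(1-c_0\mu\alpha)=\alpha+c_0\mu\alpha^2+O(\alpha^3)$. This is strictly smaller when $\alpha$ is small.
\end{proof}

Since $\alpha$ may be arbitrarily small, the obstruction occurs within the range $\mu\eps\le1/100$ of Theorem~\ref{thm:main}.

\section{Discussion}
Theorem~\ref{thm:main} extends the upper-tail certificate of \cite[Thm.~6]{CT}. We do not claim an exact beta law for overlapping windows. The constants $12$ and $1/100$ have not been optimized, and the best coefficient of $s\mu$ lies between $1/2$ and $12$. The condition on $\mu\eps$ limits the result to tubes that are rarely left within one memory length. It excludes, for instance, $s=101$ with the record of Section~\ref{sec:compare}. Both $\mu$ and $s$ must be known before calibration.

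\section{Conclusion}
For a finite-memory record and small certified levels, overlap preserves the beta certificate of a proper tube calibrator once the certified quantity is the escape rate. The cost is an additive loss of order $s\mu$ windows, and this order cannot be improved. A single calibration then bounds the probability of closed-loop failure for every deployment length.

\appendices
\section{Markov Disturbances}
Autoregressive noise does not have finite memory, but it can be treated by coupling. Suppose that $\bE^k$ is a function of the state $\xi_k$ of a stationary Markov chain on a standard Borel space, together with an independent label. If $w_k$ is a function of such a chain, this is arranged by stacking $H$ consecutive states. Choose $\mu\ge1$, and let $\delta_\mu$ be the total variation distance between the law of $(\xi_0,\xi_\mu)$ and the product of its marginals.

\begin{corollary}
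Let the calibrator be proper with complexity at most $s$ on all samples with distinct labels. Let $N$, $\mu$, $\beta$ and $\eps$ satisfy the numerical conditions of Theorem~\ref{thm:main}. With probability at least $1-\beta-(N/\mu)\delta_\mu$,
\[
 p_{\cE(S_N)}(t\mu)\ge(1-\eps)^{(t+1)\mu}-t\delta_\mu\qquad\text{for all }t\ge1.
\]
\end{corollary}
\begin{proof}
Given the states $\xi_{i\mu}$, the blocks of $\mu$ windows are independent, and the law of block $i$ depends only on $\xi_{(i-1)\mu}$ and $\xi_{i\mu}$. So block $i$ can be generated by a fixed measurable function of these two states and an independent uniform variable, which also generates its labels. Replacing the states $\xi_{i\mu}$ by i.i.d.\ ones with the stationary law gives a surrogate block process of memory one. Changing one transition at a time shows that $t$ true blocks and $t$ surrogate blocks are within total variation distance $t\delta_\mu$.

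By Proposition~\ref{prop:one} and \eqref{eq:convert}, a surrogate record yields a tube whose surrogate escape rate exceeds $1-(1-\eps)^\mu$ with probability at most $\beta$. The true record does so with probability at most $\beta+(N/\mu)\delta_\mu$. Outside this event, Lemma~\ref{lem:survival} shows that $t$ surrogate blocks lie in the tube with probability at least $(1-\eps)^{(t+1)\mu}$. Passing to true blocks costs at most $t\delta_\mu$.
\end{proof}

\end{document}
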